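\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\rd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\OP{O_{\Pb}}

\begin{document}
\title{A Short Proof of the Limit Theorem for the Adaptive Kalman Filter with Unknown Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observed linear system with small noise is considered. The initial
value and a drift parameter of the hidden component are unknown. We give a
short and complete proof of Kutoyants' theorem on the Gaussian limit of the
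error of the adaptive Kalman filter. First, we prove a deterministic
inequality which compares two linear filters. Then we use it twice, once for
the One-step MLE-process and once for the adaptive filter. The result is an
expansion of the error which is uniform in time. We also correct the formula
for the limit, make explicit a non-degeneracy condition left implicit in the
original argument, and show that this condition cannot be omitted.
\end{abstract}

\section{Introduction}

Let the observed process $X$ and the hidden process $Y$ satisfy
\begin{align}
\label{X}
\rd X_t&=f(t)Y_t\,\rd t+\eps\sigma(t)\,\rd W_t,& X_0&=0,\qquad 0\le t\le T,\\
\label{Y}
\rd Y_t&=a(\theta_2,t)Y_t\,\rd t+\eps b(t)\,\rd V_t,& Y_0&=\theta_1,
\end{align}
with independent Wiener processes $W,V$ and known functions $f,\sigma,a,b$.
The parameter $\vt=(\theta_1,\theta_2)^\top$ belongs to
$\Theta=(\alpha_1,\beta_1)\times(\alpha_2,\beta_2)$, $\alpha_1>0$, and the
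noise level $\eps$ tends to zero. Let $\mathfrak F^X_t$ be the filtration of
the observations. By the Kalman--Bucy theorem (\cite{KB61},
\cite[Theorem 10.1]{LS}), the process
$m(\vt,t)=\Ex_\vt(Y_t|\mathfrak F_t^X)$ solves
\begin{align}
\label{KB}
\rd m(\vt,t)&=a(\theta_2,t)m(\vt,t)\,\rd t
 +K(\theta_2,t)\left[\rd X_t-f(t)m(\vt,t)\,\rd t\right],& m(\vt,0)&=\theta_1,\\
\label{Ric}
\gamma'(\theta_2,t)&=2a(\theta_2,t)\gamma(\theta_2,t)
 -\frac{f(t)^2\gamma(\theta_2,t)^2}{\sigma(t)^2}+b(t)^2,& \gamma(\theta_2,0)&=0,
\end{align}
where $K=f\gamma/\sigma^2$ is the gain. When $\vt$ is unknown, one runs these
equations with a current estimate in its place. The question is how far this
{\it adaptive filter} is from $m(\vt_0,t)$, where
$\vt_0=(\theta_{1,0},\theta_{2,0})^\top$ is the true value.

Estimation from indirect observations with small noise was studied, for
example, in \cite{SK96}. The estimators used below come from Le Cam's one-step
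improvement \cite{LC56}, in the on-line form called the One-step MLE-process
\cite{K17}. Kutoyants and Zhou \cite{KZ21} applied it to systems with small
noise and a known initial value. For adaptive filters in the large sample
setting see \cite{K23a}, \cite{K23b}.

The filter for the model \eqref{X}--\eqref{Y} is due to Kutoyants \cite{K25}.
Theorem 1 of that work states that its error, divided by $\eps$, converges to a
Gaussian process. The proof first obtains the weak convergence of the
estimator-process from a central limit theorem and a fourth moment bound on
the increments. It then linearizes both the filter and the Riccati equation,
finds the limits of their two initial values, and passes to the limit in the
resulting system. The moment bound, the a priori estimates for the
linearization and the rate of the preliminary estimator of $\theta_2$ are
stated there without proof.

In this work we replace that chain by one deterministic inequality
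(Lemma~\ref{L}). The gain is treated as a free variable. Its error is
multiplied by the innovation, which is small, so a Lipschitz bound is all that
we need from the Riccati equation. The adaptive filter and its two initial
values form a single filter on $[0,T]$, so the initial values need no separate
study. All expansions hold in the uniform norm, and therefore neither a
central limit theorem nor a tightness criterion is used. No result of
\cite{K25} is assumed.

The ingredients have precedents. Reading a filter pathwise through integration
by parts is the idea of Clark \cite{C78} (see also \cite{D82}); in \cite{K25}
it serves to compute the initial value. The equations of two filters are also
subtracted in \cite{K25}. For a constant parameter, the disappearance of the
derivative of the gain can be seen in the formulas for $\dot y$ in \cite{KZ21}
and \cite{K25}.

The statement printed in \cite{K25} needs some corrections, and we prove it in
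the corrected form. An integration by parts is miscalculated, the limit
contains a term which in fact vanishes, and the asserted rate of the
preliminary estimator requires a non-degeneracy condition. Our expansion holds
under the conditions of \cite{K25} alone. The additional condition only makes
its remainder negligible, and without it the convergence can fail. These
points are explained in Section~\ref{S:D}.

\section{Model of observations}

We study the system \eqref{X}--\eqref{Y} with a fixed learning interval
$[0,\tau]$ and a fixed $\tau_*\in(\tau,T]$. A dot denotes differentiation in
the parameter and a prime differentiation in time. Put $A=a-fK$ and
\begin{align*}
\phi(\theta_2,s,t)&=\exp\Big(\int_s^ta(\theta_2,v)\,\rd v\Big),&
\Phi(\theta_2,s,t)&=\exp\Big(\int_s^tA(\theta_2,v)\,\rd v\Big),\\
y_t(\vt)&=\theta_1\phi(\theta_2,0,t),&
F(\theta_2,t)&=\int_0^tf(s)\phi(\theta_2,0,s)\,\rd s .
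\end{align*}
Following \cite{K25}, define the vector
$\dot{\rm y}=(\dot y_1,\dot y_2)^\top$ and the Fisher information by
\begin{gather*}
\dot y_1(\vt,t)=\Phi(\theta_2,0,t),\qquad
\dot y_2(\vt,t)=\int_0^t\Phi(\theta_2,s,t)\,\dot a(\theta_2,s)\,y_s(\vt)\,\rd s,\\
{\bf I}_\tau^t(\vt)=\int_\tau^t\frac{f(s)^2}{\sigma(s)^2}\,
\dot{\rm y}(\vt,s)\dot{\rm y}(\vt,s)^\top\rd s .
\end{gather*}
(The vector $\dot{\rm y}$ will be the limit of the gradient of $m$; it is not
the gradient of $y$.) When the parameter is omitted, it is the true one. Thus
$m_t=m(\vt_0,t)$, $\dot{\rm y}_t=\dot{\rm y}(\vt_0,t)$,
$\Phi(s,t)=\Phi(\theta_{2,0},s,t)$, and so on. We write $\|\cdot\|$ for the
uniform norm on $[0,T]$ and $\|\cdot\|_\tau$ for the norm of $L_2[0,\tau]$.

The conditions of \cite{K25} are as follows.
{\it
\begin{description}
\item[${\cal A}_*$.] The coefficients are bounded, and $|f|,|\sigma|$ are
bounded away from zero.
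\item[${\cal B}_1$.] The functions $a,\dot a,\ddot a$ are continuous on
$[\alpha_2,\beta_2]\times[0,T]$.
\item[${\cal B}_2$.] The coefficients are continuously differentiable in $t$.
\item[${\cal B}_3$.] For all $\theta\in[\alpha_2,\beta_2]$ and $\nu>0$ we have
$\inf_{|\theta_2-\theta|\ge\nu}\|F(\theta_2,\cdot)-F(\theta,\cdot)\|_\tau>0$.
For all $\vt\in\Theta$ and $t\in(\tau,T]$ the matrix ${\bf I}_\tau^t(\vt)$ is
positive definite.
\end{description}
}
They are assumed throughout. The next condition is assumed only where it is
named.
{\it
\begin{description}
\item[${\cal N}$.] The function $\dot a(\theta_{2,0},\cdot)$ is not
identically zero on $[0,\tau]$.
\end{description}
}

The letter $C$ stands for non-random constants independent of $\eps$. For a
positive, possibly random, $r_\eps$, the notation $U_\eps=\OP(r_\eps)$ means
that $|U_\eps|/r_\eps$ is bounded in probability as $\eps\to0$. For a process,
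$|U_\eps|$ is replaced by its supremum over the time interval under
consideration. It suffices to check such a relation on events whose
probability tends to one.

We use the innovation theorem \cite[Theorem 7.12]{LS}: there is an
$\mathfrak F^X_t$-Wiener process $\bar W$ such that
\begin{equation}
\label{inn}
\rd X_t=f(t)m_t\,\rd t+\eps\sigma(t)\,\rd\bar W_t .
\end{equation}

\subsection{Comparison of filters}

For a function $g$ of bounded variation put
$\|g\|_V=\|g\|+{\rm Var}_{[0,T]}\,g$. If $N$ is continuous and $N_0=0$, then
the Riemann--Stieltjes integral
$\int_0^tg\,\rd N=g(t)N_t-\int_0^tN\,\rd g$ satisfies
\begin{equation}
\label{RS}
\Big|\int_0^tg\,\rd N\Big|\le\|g\|_V\|N\| .
\end{equation}
It agrees with the It\^o integral when $N$ is a semimartingale and $g$ is
continuous and adapted.

Let $u=(c,p,k)$ consist of a number $c$, a bounded measurable function $p$ and
a function $k$ of bounded variation, and set $|u|=|c|+\|p\|+\|k\|_V$. For each
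path of $X$, define the filter $M^u$ and its residual $N^u$ by the linear
equation
\begin{equation}
\label{M}
\rd M^u_t=p(t)M^u_t\,\rd t+k(t)\,\rd N^u_t,\qquad M^u_0=c,\qquad
N^u_t=X_t-\int_0^tf(s)M^u_s\,\rd s .
\end{equation}
The definition is pathwise, so $u$ may depend on the observations in any way.
The Kalman--Bucy filter $m(\vt,\cdot)$ corresponds to
$u(\vt)=\big(\theta_1,a(\theta_2,\cdot),K(\theta_2,\cdot)\big)$. Put
$u_0=u(\vt_0)$ and
\[
\rho(u)=\|M^u-y\|+\|N^u\|,\qquad
({\cal L}u)_t=\Phi(0,t)\,c+\int_0^t\Phi(s,t)\,p(s)\,y_s\,\rd s .
\]
The bounded linear map ${\cal L}$ does not involve the gain $k$.

\begin{lemma}
\label{L}
If $|u-u_0|$, $|v-u_0|$ and $\rho(u_0)$ do not exceed $h\le1$, then
\[
\|M^v-M^u-{\cal L}(v-u)\|\le Ch\,|v-u| .
\]
\end{lemma}

\begin{proof}
Write $v=(c,p,k)$, $v-u=(\delta_c,\delta_p,\delta_k)$ and $D=M^v-M^u$.
Subtracting the two equations \eqref{M} gives
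$\rd D=(p-fk)D\,\rd t+\delta_pM^u\,\rd t+\delta_k\,\rd N^u$. Hence, with
$\Psi(s,t)=\exp\int_s^t(p-fk)$,
\[
D_t=\Psi(0,t)\,\delta_c+\int_0^t\Psi(s,t)\,\delta_p(s)M^u_s\,\rd s
+\int_0^t\Psi(s,t)\,\delta_k(s)\,\rd N^u_s .
\]
Here $|\Psi|+|\partial_s\Psi|\le C$ and $|\Psi-\Phi|\le Ch$. In the first two
terms replace $\Psi$ by $\Phi$ and $M^u$ by $y$, and bound the third term by
\eqref{RS}. This yields
\begin{equation}
\label{pre}
\|M^v-M^u-{\cal L}(v-u)\|\le C\big(h+\rho(u)\big)|v-u| .
\end{equation}
For the pair $(u_0,u)$ in place of $(u,v)$, this inequality gives
$\|M^u-M^{u_0}\|\le Ch$. Therefore
$\rho(u)\le\rho(u_0)+C\|M^u-M^{u_0}\|\le Ch$, and \eqref{pre} becomes the
required bound.
\end{proof}

Two simple facts allow us to apply the lemma. First, by \eqref{KB} and
\eqref{inn},
\[
N^{u_0}_t=\eps\int_0^t\sigma(s)\,\rd\bar W_s,\qquad
m_t-y_t=\eps\int_0^t\phi(s,t)K(s)\sigma(s)\,\rd\bar W_s ,
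\]
so that
\begin{equation}
\label{rho}
\rho(u_0)=\OP(\eps).
\end{equation}
Second, let $\gamma_p$ solve \eqref{Ric} with $p$ in place of
$a(\theta_2,\cdot)$, and let $K[p]=f\gamma_p/\sigma^2$. Then, for $p,q$ in a
fixed bounded set,
\begin{equation}
\label{Lip}
\|K[p]-K[q]\|_V\le C\|p-q\| .
\end{equation}
Indeed,
$\gamma_p(t)=\int_0^t\exp\big(\int_s^t(2p-f^2\sigma^{-2}\gamma_p)\big)b(s)^2\rd s$
as long as the solution exists. Thus
$0\le\gamma_p\le T\|b\|^2e^{2T\|p\|}$, and it exists on $[0,T]$. The
difference $z=\gamma_p-\gamma_q$ solves the linear equation
\[
z'=\big[2p-f^2\sigma^{-2}(\gamma_p+\gamma_q)\big]z+2(p-q)\gamma_q,\qquad z(0)=0 .
\]
So $\|z\|+\|z'\|\le C\|p-q\|$, and \eqref{Lip} follows because $f/\sigma^2$ is
continuously differentiable.

\subsection{Parameter estimators}

The estimators are those of \cite{K25}. Let $\tau_\eps=\eps^{2/3}\le\tau$. The
preliminary estimator $\bar\vt=(\bar\theta_1,\bar\theta_2)^\top$ is
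\[
\bar\theta_1=\frac{X_{\tau_\eps}}{f(0)\tau_\eps},\qquad
\bar\theta_2=\mathop{\rm arg\,min}_{\alpha_2\le\theta\le\beta_2}
\|X-\bar\theta_1F(\theta,\cdot)\|_\tau ,
\]
where any $\mathfrak F^X_\tau$-measurable minimizer may be taken. Put
\[
r_\eps=\eps+|\bar\vt-\vt_0| .
\]

\begin{proposition}
\label{P1}
We have $r_\eps\to0$ in probability. Under condition ${\cal N}$,
$r_\eps=\OP(\eps^{2/3})$.
\end{proposition}

\begin{proof}
Solving \eqref{X}--\eqref{Y} gives
$X_t=\theta_{1,0}F(\theta_{2,0},t)+\eps Z_t$, where
\[
Z_t=\int_0^t\sigma(s)\,\rd W_s+\int_0^tf(s)\int_0^s\phi(v,s)b(v)\,\rd V_v\,\rd s,
\qquad \Ex Z_t^2\le Ct .
\]
Since $F(\theta_{2,0},t)=f(0)t+O(t^2)$, we get
$\bar\theta_1-\theta_{1,0}=\OP(\tau_\eps+\eps\tau_\eps^{-1/2})=\OP(\eps^{2/3})$.
By the triangle inequality and the definition of $\bar\theta_2$,
\begin{equation}
\label{mde}
|\bar\theta_1|\,\|F(\bar\theta_2,\cdot)-F(\theta_{2,0},\cdot)\|_\tau
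\le2\|X-\bar\theta_1F(\theta_{2,0},\cdot)\|_\tau=\OP(\eps^{2/3}).
\end{equation}
As $\theta_{1,0}>0$, condition ${\cal B}_3$ gives the consistency of
$\bar\theta_2$. Under ${\cal N}$ the function
$\dot F'(\theta_{2,0},t)=f(t)\phi(0,t)\int_0^t\dot a(s)\,\rd s$ is not
identically zero on $[0,\tau]$, so $\|\dot F(\theta_{2,0},\cdot)\|_\tau>0$.
Hence
$|\theta-\theta_{2,0}|\le C\|F(\theta,\cdot)-F(\theta_{2,0},\cdot)\|_\tau$
for $\theta$ near $\theta_{2,0}$, and \eqref{mde} gives the rate.
\end{proof}

The pathwise solution of \eqref{KB} is
\begin{equation}
\label{ibp}
m(\vt,t)=\theta_1\Phi(\theta_2,0,t)+K(\theta_2,t)X_t
-\int_0^t\Phi(\theta_2,s,t)\,(K'-AK)(\theta_2,s)\,X_s\,\rd s .
\end{equation}
By the smooth dependence of the solution of \eqref{Ric} on its parameter, $K$
and $K'$ are continuously differentiable in $\theta_2$. So the gradient
$\dot{\rm m}(\vt,t)$ of $m(\vt,t)$ exists, is continuous in $(\vt,t)$ and is
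adapted. The One-step MLE-process is
\begin{equation}
\label{one}
\vt^\star_t=\bar\vt+{\bf I}_\tau^t(\bar\vt)^{-1}S_t,\qquad
S_t=\int_\tau^t\frac{f(s)\dot{\rm m}(\bar\vt,s)}{\sigma(s)^2}
\left[\rd X_s-f(s)m(\bar\vt,s)\,\rd s\right],
\end{equation}
for $\tau_*\le t\le T$. If ${\bf I}_\tau^{\tau_*}(\bar\vt)$ is singular, we
put $\vt^\star_t=\bar\vt$; the probability of this event tends to zero. The
limit is described by the continuous Gaussian process
\[
\eta_t=(\eta_{1,t},\eta_{2,t})^\top
=({\bf I}_\tau^t)^{-1}\int_\tau^t\frac{f(s)\dot{\rm y}_s}{\sigma(s)}\,\rd\bar W_s,
\qquad\tau_*\le t\le T,
\]
whose law does not depend on $\eps$.

\begin{proposition}
\label{P2}
Uniformly on $[\tau_*,T]$ we have
$\vt^\star_t-\vt_0=\eps\eta_t+\OP(r_\eps^2)$.
\end{proposition}

\begin{proof}
Take two values $\vt,\tilde\vt$ and put
$h=\rho(u_0)+|\vt-\vt_0|+|\tilde\vt-\vt_0|$. The map $\vt\mapsto u(\vt)$ is
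Lipschitz by \eqref{Lip}. By Taylor's formula for $a$, the function
${\cal L}(u(\tilde\vt)-u(\vt))$ differs from
$\dot{\rm y}^\top(\tilde\vt-\vt)$ by at most $Ch|\tilde\vt-\vt|$. Therefore,
for $h$ below a fixed constant, Lemma~\ref{L} gives
\[
\|m(\tilde\vt,\cdot)-m(\vt,\cdot)-\dot{\rm y}^\top(\tilde\vt-\vt)\|
\le Ch\,|\tilde\vt-\vt| .
\]
First take $\vt=\vt_0$ and $\tilde\vt=\bar\vt$. Then take $\vt=\bar\vt$,
divide by $|\tilde\vt-\bar\vt|$ and let $\tilde\vt\to\bar\vt$ along each
coordinate. With $\Delta=\bar\vt-\vt_0$, and in view of \eqref{rho}, we obtain
\begin{equation}
\label{two}
m(\bar\vt,s)-m_s=\dot{\rm y}_s^\top\Delta+\OP(r_\eps^2),\qquad
\dot{\rm m}(\bar\vt,s)=\dot{\rm y}_s+\OP(r_\eps).
\end{equation}

Since $\bar\vt$ and $r_\eps$ are $\mathfrak F^X_\tau$-measurable, the process
$H_s=r_\eps^{-1}f(s)\sigma(s)^{-1}[\dot{\rm m}(\bar\vt,s)-\dot{\rm y}_s]$ is
adapted on $[\tau,T]$, and $H=\OP(1)$. Stopping and Doob's inequality give, for
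all $L,R>0$,
\[
\Pb\Big(\sup_{\tau\le t\le T}\Big|\int_\tau^tH_s\,\rd\bar W_s\Big|>R\Big)
\le\frac{L}{R^2}+\Pb\Big(\int_\tau^T|H_s|^2\rd s\ge L\Big),
\]
so $\int_\tau^tH\,\rd\bar W=\OP(1)$. Together with \eqref{inn} and
\eqref{two}, this shows that
\begin{align*}
S_t&=\eps\int_\tau^t\frac{f(s)\dot{\rm m}(\bar\vt,s)}{\sigma(s)}\,\rd\bar W_s
-\int_\tau^t\frac{f(s)^2\dot{\rm m}(\bar\vt,s)}{\sigma(s)^2}
\left[m(\bar\vt,s)-m_s\right]\rd s\\
&={\bf I}_\tau^t\,(\eps\eta_t-\Delta)+\OP(r_\eps^2).
\end{align*}
Finally, ${\bf I}_\tau^t(\vt)$ is Lipschitz near $\vt_0$ uniformly in $t$, by
${\cal B}_1$ and \eqref{Lip}, and
${\bf I}_\tau^t\ge{\bf I}_\tau^{\tau_*}>0$ for $t\ge\tau_*$. Hence
${\bf I}_\tau^t(\bar\vt)^{-1}=({\bf I}_\tau^t)^{-1}+\OP(r_\eps)$, and
\eqref{one} gives
$\vt_t^\star-\vt_0=\Delta+(\eps\eta_t-\Delta)+\OP(r_\eps^2)$.
\end{proof}

\subsection{Adaptive filter}

The adaptive filter of \cite{K25} is defined on $[\tau_*,T]$ by
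\begin{align}
\label{AF}
\rd m^\star_t&=a(\theta^\star_{2,t},t)m^\star_t\,\rd t
+\frac{f(t)\gamma^\star_t}{\sigma(t)^2}\left[\rd X_t-f(t)m^\star_t\,\rd t\right],&
m^\star_{\tau_*}&=m(\vt^\star_{\tau_*},\tau_*),\\
\label{AR}
\frac{\rd\gamma^\star_t}{\rd t}&=2a(\theta^\star_{2,t},t)\gamma^\star_t
-\frac{f(t)^2(\gamma^\star_t)^2}{\sigma(t)^2}+b(t)^2,&
\gamma^\star_{\tau_*}&=\gamma(\theta^\star_{2,\tau_*},\tau_*).
\end{align}
The value $m^\star_{\tau_*}$ is computed from \eqref{ibp}. To have these
equations always defined, we extend $a(\cdot,t)$ outside
$[\alpha_2,\beta_2]$ by its boundary values. By Proposition~\ref{P2}, the
probability that this extension is used tends to zero.

\begin{theorem}
\label{T}
Suppose that ${\cal A}_*$ and ${\cal B}_1$--${\cal B}_3$ hold, and define the
centered Gaussian process
\begin{equation}
\label{xi}
\xi_t=\Phi(\tau_*,t)\,\dot{\rm y}_{\tau_*}^\top\eta_{\tau_*}
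+\int_{\tau_*}^t\Phi(s,t)\,\dot a(s)\,y_s\,\eta_{2,s}\,\rd s,
\qquad\tau_*\le t\le T .
\end{equation}
Then
\begin{equation}
\label{exp}
\sup_{\tau_*\le t\le T}\left|m^\star_t-m(\vt_0,t)-\eps\xi_t\right|
=\OP\left(\eps^2+|\bar\vt-\vt_0|^2\right).
\end{equation}
Under condition ${\cal N}$ the right side is $\OP(\eps^{4/3})$, and
\begin{equation}
\label{conv}
\eps^{-1}\left(m^\star-m(\vt_0,\cdot)\right)\Longrightarrow\xi
\qquad\text{in }\ {\cal C}[\tau_*,T].
\end{equation}
\end{theorem}

\begin{proof}
With $t\vee\tau_*=\max(t,\tau_*)$, put
\[
p^\star(t)=a(\theta^\star_{2,t\vee\tau_*},t),\quad 0\le t\le T,\qquad
u^\star=\big(\theta^\star_{1,\tau_*},\,p^\star,\,K[p^\star]\big).
\]
On $[0,\tau_*]$ this triple coincides with $u(\vt^\star_{\tau_*})$. Hence at
time $\tau_*$ the functions $M^{u^\star}$ and $\gamma_{p^\star}$ take the
initial values in \eqref{AF}--\eqref{AR}, and after $\tau_*$ they solve these
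equations. Thus $m^\star=M^{u^\star}$ on $[\tau_*,T]$.

By Proposition~\ref{P2} and Taylor's formula, the first two components of
$u^\star-u_0$ are
\[
\eps\,\eta_{1,\tau_*}+\OP(r_\eps^2)\qquad\text{and}\qquad
\eps\,\dot a(t)\,\eta_{2,t\vee\tau_*}+\OP(r_\eps^2).
\]
Both are $\OP(r_\eps)$, so $|u^\star-u_0|=\OP(r_\eps)$ by \eqref{Lip}. Now
Lemma~\ref{L} and \eqref{rho} give
\begin{align*}
m^\star_t-m_t&=\big({\cal L}(u^\star-u_0)\big)_t+\OP(r_\eps^2)\\
&=\eps\Big[\Phi(0,t)\,\eta_{1,\tau_*}
+\int_0^t\Phi(s,t)\,\dot a(s)\,y_s\,\eta_{2,s\vee\tau_*}\,\rd s\Big]+\OP(r_\eps^2).
\end{align*}
Splitting the integral at $\tau_*$ and using
$\Phi(s,t)=\Phi(s,\tau_*)\Phi(\tau_*,t)$, we see that the bracket equals
$\xi_t$. This proves \eqref{exp}. Under ${\cal N}$ we have
$r_\eps^2=\OP(\eps^{4/3})$ by Proposition~\ref{P1}. Then \eqref{conv} follows,
because the law of $\xi$ does not depend on $\eps$.
\end{proof}

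\begin{remark}
\label{R}
The only property of the gain used in the expansion is that it lies within
$\OP(r_\eps)$ of $K$ in the norm $\|\cdot\|_V$. This property is preserved when
two such gains are joined at $\tau_*$. By \eqref{Lip}, the theorem therefore
holds with the same $\xi$ if \eqref{AR} is started from
$\gamma(\bar\theta_2,\tau_*)$. It holds even if $\gamma^\star_t$ in \eqref{AF}
is replaced by $\gamma(\bar\theta_2,t)$, so that the Riccati equation is never
updated. One may also replace $\dot{\rm m}(\bar\vt,s)$ by
$\dot{\rm y}(\bar\vt,s)$ in \eqref{one}, since the second relation in
\eqref{two} remains true.
\end{remark}

\section{Discussion}
\label{S:D}

Let us compare Theorem~\ref{T} with the statement printed in \cite{K25}.

{\it The initial values.} Formula (27) of \cite{K25} is derived there as the
value of $m(\vt,\tau_*)$ at $\vt=\vt^\star_{\tau_*}$. In our notation it has
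$A'+K'$ where integration by parts gives $K'-AK$, and we use the correct
expression \eqref{ibp}. The initial value of the limit, denoted there by
$\xi_m(\vt_0)$, is then $\dot{\rm y}_{\tau_*}^\top\eta_{\tau_*}$. Formula (26)
of \cite{K25} starts the Riccati equation with the estimator at time $\tau$,
while the proof there uses time $\tau_*$. By Remark~\ref{R}, both choices give
the same result.

{\it The limit.} Formula (28) of \cite{K25} consists of the two terms of
\eqref{xi} and an additional stochastic integral with a random integrand. That
integral comes from the term
\[
\eps\int_{\tau_*}^t\Phi(s,t)\,\frac{f(s)}{\sigma(s)}
\left[\gamma^\star_s-\gamma(\theta_{2,0},s)\right]\rd\bar W_s
\]
in the error. Under ${\cal N}$ the bracket is $\OP(\eps)$, so this term is
$\OP(\eps^2)$ and contributes nothing after division by $\eps$. Once it is
removed, the limit is Gaussian, as asserted in \cite{K25}.

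{\it Condition ${\cal N}$.} The proof in \cite{K25} relies on the assertion
that $\bar\vt-\vt_0=\OP(\eps^{2/3})$. Whenever that assertion is true,
\eqref{exp} gives \eqref{conv}; indeed
$\bar\vt-\vt_0=o_{\Pb}(\eps^{1/2})$ is enough. We use ${\cal N}$ only to prove
the assertion. Since $(\dot y_2/\dot y_1)'=\dot a(t)y_t/\Phi(0,t)$, the Fisher
information of an interval is non-degenerate exactly when $\dot a$ is not
identically zero on it. So ${\cal N}$ says that
${\bf I}_0^\tau(\vt_0)$ is non-degenerate. It follows from ${\cal B}_3$ if $a$
does not depend on $t$, or if ${\cal B}_3$ also holds for some shorter
learning interval. In general it cannot be omitted.

\begin{example}
Let $f=\sigma=1$, $b=0$, $\Theta=(\frac12,2)\times(-1,1)$,
$\vt_0=(1,0)^\top$, $\tau_*<T$ and
\[
a(\theta,t)=\theta^3+\theta\,\ell'(t),\qquad \ell(t)=\max(t-\tau,0)^3 .
\]
Then $X_t=t+\eps W_t$, $K=0$,
$m(\vt,t)=\theta_1\exp\big(\theta_2^3t+\theta_2\ell(t)\big)$ and
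$\dot{\rm m}(\vt,t)=\dot{\rm y}(\vt,t)$. For $t>0$ the function $F(\theta,t)$
is strictly increasing in $\theta$, and
$\dot y_2/\dot y_1=\theta_1(3\theta_2^2t+\ell(t))$ is strictly increasing on
$[\tau,T]$. Hence ${\cal A}_*$ and ${\cal B}_1$--${\cal B}_3$ hold, while
${\cal N}$ fails.

Here $\bar\theta_1=1+\eps^{2/3}\zeta$, where $\zeta$ is standard normal. Put
$\lambda=\bar\theta_2^{\,3}$. On $[0,\tau]$ we have
$F(\bar\theta_2,t)=\int_0^te^{\lambda s}\rd s$, so \eqref{mde} gives
$\lambda=\OP(\eps^{2/3})$. The derivative in $\lambda$ of the squared distance
vanishes at an interior minimum. This yields
\[
\int_0^\tau\Big(\eps^{2/3}\zeta t+\frac{\lambda t^2}{2}\Big)t^2\,\rd t=\OP(\eps),
\qquad\text{that is,}\qquad
\lambda=-\frac{5\zeta}{2\tau}\,\eps^{2/3}+\OP(\eps).
\]
Thus $\eps^{-4/9}\bar\theta_2^{\,2}$ converges in law to an almost surely
positive variable. Taylor's formula gives
$\dot{\rm m}(\bar\vt,s)=(1,\ell(s))^\top+\OP(\eps^{2/9})$ and
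\[
Q_s:=1-m(\bar\vt,s)+\dot{\rm m}(\bar\vt,s)^\top(\bar\vt-\vt_0)
=\tfrac12\,\bar\theta_2^{\,2}\,\ell(s)^2+\OP(\eps^{2/3}).
\]
In this example \eqref{one} reads
$\vt^\star_t-\vt_0={\bf I}_\tau^t(\bar\vt)^{-1}\int_\tau^t
\dot{\rm m}(\bar\vt,s)\,[Q_s\,\rd s+\eps\,\rd W_s]$. Therefore
$\theta^\star_{2,t}=\frac12\bar\theta_2^{\,2}\kappa(t)+\OP(\eps^{2/3})$, where
$\kappa(t)$ is the slope in the least squares regression of $\ell^2$ on
$(1,\ell)$ over $[\tau,t]$. This slope is positive, because $\ell$ and
$\ell^2$ are both strictly increasing there. By \eqref{AF},
\[
\ln\frac{m^\star_T}{m^\star_{\tau_*}}
=\int_{\tau_*}^Ta(\theta^\star_{2,s},s)\,\rd s
=\frac{\bar\theta_2^{\,2}}{2}\int_{\tau_*}^T\kappa(s)\ell'(s)\,\rd s+\OP(\eps^{2/3}),
\]
which is of exact order $\eps^{4/9}$. Since $m(\vt_0,t)\equiv1$, the errors at
$\tau_*$ and at $T$ cannot both be $\OP(\eps)$. So the normalized error has no
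limit, even in the sense of finite-dimensional distributions. The example also
shows that the order $|\bar\vt-\vt_0|^2$ of the remainder in \eqref{exp} is
attained.
\end{example}

\end{document}
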